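# Probability Matching by Longest-Match Pattern Search under Noisy Contingent Reinforcement

Claude

*Autonomous unpublished manuscript*

## CHAPTER 1. INTRODUCTION

The subject of this paper is a learner that does nothing but look for patterns. It remembers every outcome, finds the earlier stretch of outcomes most like the present one, and predicts whatever came next. We prove that such a learner obeys the matching law of statistical learning theory, almost surely in the long-run average, even when the outcomes are contingent on its own predictions. The outcome probabilities must be strictly positive, and they may depend only on the current prediction and, continuously, on past outcomes. This chapter states the theorem, Chapter 2 proves it, and Chapter 3 derives its consequences.

The problem comes from Yellott (1965). In his binary prediction experiment the group statistics agreed closely with the N element model of stimulus sampling theory. Yet when every prediction was covertly made correct, many subjects settled into patterns of their own invention. He left it open whether a model that accounts for such responding could also give the group predictions. The first of those predictions is the matching law. If response $i$ is correct with probability $\pi_i$, the asymptotic proportion of response 1 should be

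$$\frac{1-\pi_2}{2-\pi_1-\pi_2}. \tag{1.1}$$

For the linear and N element models, (1.1) follows from a telescoping sum: the expected change in response probability is proportional to the difference between the outcome and response probabilities. A pattern searcher has no response probability to adjust. Under a contingent schedule, moreover, the record it searches is partly a copy of its own guesses.

We allow any finite alphabet $\mathcal A$ of $d\ge2$ letters. On trial $t$ the subject makes a response $A_t\in\mathcal A$ and then sees an outcome $O_t\in\mathcal A$. *Time* $t$ is the moment after trial $t$, and time 0 is the start. Let $X_t=(\dots,o,o,O_1,\dots,O_t)$ be the outcome history, padded on the left with a fixed letter $o$.

**Definition.** A schedule is *regular* if, given everything up to and including the response on trial $t+1$, the probability that $O_{t+1}=b$ is $Q(X_t;A_{t+1},b)$. Here $Q(x)$ is a stochastic matrix for each left-infinite sequence $x$. Its entries are strictly positive and are continuous in $x$ for the product topology.

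Each $Q(x)$ has a unique stationary probability vector $q(x)$, which is continuous in $x$:

$$\sum_a q(x;a)\,Q(x;a,b)=q(x;b). \tag{1.2}$$

Thus $q(x)$ is the response distribution that matches the outcome distribution it produces.

A schedule is *simple contingent* if $Q$ does not depend on $x$. In the binary case it is regular when $0<\pi_1,\pi_2<1$, and (1.2) reduces to (1.1). Yellott's *non-contingent success* (NCS) schedules are those with $\pi_1=\pi_2=\delta$.

### Pattern Search Models

A word $w$ of length $|w|$ is *visited* at time $s$ if $s\ge|w|$ and $O_{s-|w|+1}\cdots O_s=w$. The empty word is visited at all times. A *pattern search model* is specified by an integer $J\ge0$ and a retrieval rule, subject to three assumptions.

**A1.** The similarity $\ell(s,t)$ of times $0\le s<t$ is the length of the longest word visited at both. Put $L_t=\max_{s<t}\ell(s,t)$.

**A2.** The *candidates* at time $t\ge1$ are the times $s<t$ with $\ell(s,t)\ge L_t-J$. The subject retrieves one candidate, $R(t)$. The choice may depend in any way on $t$, on the set of pairs $(s,\ell(s,t))$ for the candidates, and on private randomness drawn before the experiment.

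**A3.** The response is $A_{t+1}=O_{R(t)+1}$. The first response is arbitrary.

Taking $J=0$ and the most recent candidate gives the deterministic predictor of Ehrenfeucht and Mycielski (1992). Taking $J=0$ and a uniformly chosen candidate gives sampling from the $\infty$-gram model of Liu et al. (2024), with the history as corpus. Arbitrary weightings of the candidates by recency and similarity are also allowed.

**Theorem.** *Consider any pattern search model under any regular schedule. Let $m\ge0$, let $g$ be a function from $(\mathcal A\times\mathcal A)^m$ to $[-1,1]$, and let $g_t$ be its value on the response-outcome pairs of trials $t-m+1,\dots,t$. Then for each $a\in\mathcal A$, with probability one,*

$$\lim_{n\to\infty}\frac1n\sum_{t=m}^{n} g_t\,\big[\mathbf 1(A_{t+1}=a)-q(X_t;a)\big]=0. \tag{1.3}$$

The case $g=1$ contains the matching law. The general case says that, for every statistic computed from a fixed number of consecutive trials, the subject behaves in the long run as though each response were drawn afresh from $q(X_t)$.

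### Previous Research

The matching law for contingent schedules belongs to the theory of Estes (1957). Norman and Yellott (1966) studied which models based on a response probability predict matching. The proposal that matching reflects a search for patterns has experimental support (Wolford, Miller, and Gazzaniga, 2000; Gaissmaier and Schooler, 2008). Plonsky, Teodorescu, and Erev (2015) model choice by the retrieval of similar outcome sequences.

When the data are independent and identically distributed, the label of a nearest neighbor is asymptotically a sample from the conditional distribution (Cover and Hart, 1967). This is the natural precursor of (1.3). Jacquet, Szpankowski, and Apostol (2002) analyzed a modification of the longest-match predictor for stationary mixing sources. In both settings the predictor has no effect on its data.

The closest earlier problem with feedback is the schedule $\delta=0$, under which every prediction is wrong. The deterministic predictor above then generates the Ehrenfeucht–Mycielski sequence, and (1.1) becomes the balance conjecture for that sequence. Kieffer and Szpankowski (2007) confined the limit points of its frequency of ones to $[1/4,3/4]$. Our theorem gives the limit $1/2$, and normality, for every $0<\delta<1$. It does not cover $\delta=0$.

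Learning from one's own output is also studied under the name of model collapse (Shumailov et al., 2024). There are consistency results for discrete distributions (Kanabar and Gastpar, 2025), smooth parametric families (Barzilai and Shamir, 2025), and Gaussian estimation (Turgeman and Tirer, 2026). Barzilai and Shamir also show that consistency on real data alone does not guarantee consistency under feedback. These works concern models refitted on successive batches of samples. Here there is a single dependent stream, the contexts have unbounded length, and each prediction rests on one remembered example.

The proof borrows two ideas. One is that information limits selection bias, as in Russo and Zou (2016). The other is the comparison of receivers used in converse theorems for broadcast channels with feedback (Ozarow and Leung-Yan-Cheong, 1984; Georgiadis and Tassiulas, 2009). Chapter 2 reduces the theorem to two lemmas, which are proved in Appendices A and B.

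## CHAPTER 2. SELECTION BIAS IN RETRIEVAL

If the retrieved outcome were always a fair sample of past outcomes, matching would be a fixed point calculation. The sample can be very unfair.

For example, start with $j$ zeros, and append 1 whenever this creates a new word of length $j$, and 0 otherwise. After $2^j+j-1$ letters every word of length $j$ has appeared exactly once (Martin, 1934), so about half the letters are ones. Present this sequence to a subject with $J=0$ who retrieves the earliest candidate. Every match is shorter than $j$, and the first visit to such a word is followed by 1 unless the word consists of zeros. A given word is the longest match at most twice, once for each preceding letter. Hence all but at most $2j+1$ responses are ones.

We must show that feedback does not build up a bias of this kind. The main point is that the occurrences of a long word carry only a bounded amount of information apiece, on average, about the noise that governs their continuations. A bias would use up a fixed amount of this information at each of order $\log n$ word lengths.

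### Preliminaries

By conditioning on the private randomness we may suppose that the subject is deterministic. By compactness, all entries of $Q$ are at least $2\varepsilon$ for some $\varepsilon>0$. Fix $g,m,a$, and write $\Delta_t$ for the summand in (1.3). Fix also an integer $r\ge1$, and put $\gamma=(1-\varepsilon)^r$.

Constants may depend on these choices but not on $n$, which is assumed large. "With high probability" means with probability $1-O(n^{-c})$ for some $c>0$. We shall show that, with high probability,

$$\sum_{t=m}^n\Delta_t\le 3\gamma n. \tag{2.1}$$

This suffices. Apply the Borel–Cantelli lemma along $n=i^p$ for a large integer $p$, and interpolate using $|\Delta_t|\le1$. The upper limit of the averages in (1.3) is then at most $3\gamma$ almost surely. Now let $r\to\infty$, and repeat with $-g$.

Set

$$k=\Big\lfloor\frac{\ln n}{8\ln d}\Big\rfloor,\qquad K=\lceil 4\varepsilon^{-1}\ln n\rceil,\qquad \tau=(\ln n)^2,$$

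so that $d^k\le n^{1/8}$. If $s<t$, then $O_{s+i}$ is known before trial $t+i$. Therefore

$$P\big(O_{t+i}=O_{s+i}\text{ for }1\le i\le j\ \big|\ \text{history through }t\big)\le(1-\varepsilon)^j. \tag{2.2}$$

Call a word *proper* if its length is between $k$ and $3k$ and its prefix of length $k$ occurs in it only once. A prefix of a proper word is proper if it has length at least $k$. By (2.2), the following hold with high probability.

(i) No word of length $K$ is visited twice by time $2n$. The failure probability is at most $4n^2(1-\varepsilon)^K$.

(ii) The word $O_p\cdots O_{p+3k-1}$ is proper for all but $o(n)$ of the $p\le n$. The expected number of exceptions is at most $2kn(1-\varepsilon)^k$, and Markov's inequality applies.

The first lemma says that retrieval is not concentrated on a few times.

**Lemma 1.** *For each $\alpha>0$ there is a constant $B_0$ such that, with high probability, every set $E$ of times satisfies*

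$$\#\{1\le t\le 2n: R(t)\in E\}\le B_0|E|+\alpha n.$$

Thus the preimages of sufficiently sparse sets are as sparse as we please. Applying this $r$ times gives a constant $\alpha_0>0$ for which the following holds with high probability.

(iii) Whenever $|E|\le\alpha_0n$, at most $\gamma n$ times $t\le2n$ have one of $t,R(t),\dots,R^r(t)$ in $E$.

Put $D=\lceil 2r/\alpha_0\rceil$.

### Cards and Lists

For a word $z$ of length $k$, let $Q_z$ and $q_z$ be the values of $Q$ and $q$ at $\cdots ooz$. By uniform continuity and positivity we can choose $\eta=\eta_n\to0$, with $\eta\ge1/k$, so that

$$Q(x;a',b)\ge(1-\eta)Q_z(a',b),\qquad |q(x;b)-q_z(b)|\le\eta$$

for all $a',b$ whenever $x$ ends in $z$.

We generate the outcomes from independent, identically distributed *cards*. A card is blank with probability $\eta$. Otherwise it carries a random table $\xi$ with $P(\xi(z,a')=b)=Q_z(a',b)$. Since $Q_z\ge2\varepsilon$, we can arrange that for each $b$ the table is identically $b$ with probability at least $2\varepsilon$. Allowing for blanks, each constant table has probability at least $\varepsilon$.

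At time $t$ a card is drawn, and $O_{t+1}=\xi(z,A_{t+1})$, where $z$ consists of the last $k$ letters of $X_t$. If the card is blank, auxiliary independent randomness is used to draw the outcome from

$$\eta^{-1}\big[Q(X_t;A_{t+1},\cdot)-(1-\eta)Q_z(A_{t+1},\cdot)\big].$$

This gives the process its correct law. By Chebyshev's inequality, with high probability:

(iv) At most $4\eta n$ of the first $2n$ cards are blank.

An occurrence of a word that begins on trial $p\le n$ receives the *label* $(p,\,O_{p-K}\cdots O_{p-1})$, with a star in place of any outcome whose index is below 1. Labels lie in a set of size $M=n(d+1)^K$, and $\ln M=O(k)$.

The *list* $Y_v$ consists of the labels of these occurrences of $v$, in order. Its length is denoted by $N_v$, and its entries correspond to the first $N_v$ visits to $v$. The list $Y_{vb}$ is the sublist of entries followed by the outcome $b$. The lists of all words of one length have $n$ entries in total.

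For a word $u$ of length $k$, let $\mathcal T_u$ be the set of proper words beginning with $u$. No member of $\mathcal T_u$ is a suffix of another, so at most one is visited at any time. We may therefore give each $w\in\mathcal T_u$ its own independent deck, use its $i$th card at the $i$th visit to $w$, and use one further deck at all other times. The cards drawn are still independent and identically distributed.

In this construction, for $v$ beginning with $u$, let $W_v$ consist of the first $n$ cards of the decks of all $w\in\mathcal T_u$ having $v$ as a prefix, including $w=v$. Define the information density

$$I_v=\ln\frac{P(Y_v,W_v)}{P(Y_v)P(W_v)},$$

where the probabilities are evaluated at the realized values.

**Lemma 2.** *There is a constant $C$ such that for each $u$, with probability at least $1-n^{-2}$,*

$$\sum_{v\in\mathcal T_u,\ k<|v|\le2k} I_v\ \le\ CkN_u+n^{1/4}.$$

### Fluctuations within One List

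Call an entry of $Y_w$ a *root* if no earlier entry has a label ending in the same $J$ symbols. A list has at most $(d+1)^J$ roots.

At any other entry, with time $t$, we have $L_t\ge|w|+J$, so all the candidates are earlier entries of the list. Under (i), the similarity of two entries is $|w|$ plus the length of the common suffix of their labels. Their times can also be read from the labels. Hence the retrieved entry is a function of the list and of $|w|$.

We call it the *parent* $f(i)$ of entry $i$. We use the same recipe to define a forest on any list of labels, extending the retrieval rule arbitrarily where necessary.

Entry $i$ is *ordinary* if it has $r$ ancestors $f(i),\dots,f^r(i)$, and each of them has at most $D$ descendants within $r$ generations. Let $z$ be the last $k$ letters of $w$. Write $\xi_j$ for the map $\xi(z,\cdot)$ on the card of entry $j$, and $g_{(i)}$ for the value of $g$ at entry $i$. For an ordinary entry put

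$$U_i=\max_{a_0\in\mathcal A}\ g_{(i)}\Big[\mathbf 1\big(\xi_{f(i)}\circ\cdots\circ\xi_{f^r(i)}(a_0)=a\big)-q_z(a)\Big],$$

except that $U_i=1$ if one of these $r$ cards is blank.

The response at a nonroot entry is the outcome at its parent. Taking $a_0$ to be the response at $f^r(i)$ therefore shows that, under (i), an ordinary entry with time $t$ satisfies

$$\Delta_t\le U_i+\eta. \tag{2.3}$$

With $\lambda=\sqrt\eta$, define

$$S_w=\sum_{i\text{ ordinary}}(U_i-\gamma-r\eta),\qquad Z_w=\lambda S_w-\lambda^2DrN_w.$$

Suppose for the moment that the list and the numbers $g_{(i)}$ are fixed, and that the cards are drawn independently. We claim that in this case

$$E\,e^{Z_w}\le1. \tag{2.4}$$

One of the $r$ cards in $U_i$ is blank with probability at most $r\eta$. Given that none is, the expression being maximized has mean zero when $a_0$ is drawn independently from $q_z$, by (1.2). The maximum exceeds the average over $a_0$ by at most 1, and does so only if none of the maps is constant. That has probability at most $\gamma$. Hence $ES_w\le0$.

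Changing card $j$ changes $S_w$ by at most $2c_j$, where $c_j$ counts the ordinary entries having $j$ among their $r$ ancestors. We have $c_j\le D$ and $\sum c_j\le rN_w$. The bounded differences inequality (McDiarmid, 1989) gives

$$E\,e^{\lambda(S_w-ES_w)}\le\exp\Big(\frac{\lambda^2}{8}\sum_j(2c_j)^2\Big)\le e^{\lambda^2DrN_w},$$

which proves (2.4).

### The Effect of Feedback

In the actual experiment the lists depend on the cards. We use Lemma 2 to pay for this dependence. Let $\mathcal T_u^*$ be the set of $w\in\mathcal T_u$ with $2k+m\le|w|<3k$.

Fix $v\in\mathcal T_u$ with $k<|v|\le2k$. Given a possible value $y$ of $Y_v$ and a possible value $\omega$ of $W_v$, define a *replay* as follows. Give $v$ the list $y$, and process the words $w\in\mathcal T_u$ with prefix $v$ in order of length. For each $w$, go through its list in order.

1. At a root, guess the response. At any other entry, let the response be the parent's outcome.
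2. Read the outcome from the corresponding card in $\omega$. If the card is blank, guess the outcome.
3. Pass the label to the list of $wb$, where $b$ is the outcome.

All guesses are independent and uniform on $\mathcal A$. Let $F(y,\omega)$ be the expectation, over the guesses, of $\exp\sum Z_w$. The sum is over $w\in\mathcal T_u^*$ with prefix $v$, and its terms are computed in the replay.

Hold $y$ fixed and draw $\omega$ at random. When such a word $w$ is reached, its list is already determined. So are its numbers $g_{(i)}$, since the preceding $m$ trials of each entry were replayed at prefixes of $w$ of length at least $2k$. The deck of $w$ has not yet been used. Successive applications of (2.4) give $\sum_\omega P(\omega)F(y,\omega)\le1$. Hence, under the true joint law,

$$E\big[F(Y_v,W_v)e^{-I_v}\big]\le\sum_{y,\omega}P(y)P(\omega)F(y,\omega)\le1.$$

Thus $F(Y_v,W_v)\le e^{I_v+\tau}$, except with probability $e^{-\tau}$.

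Under (i), a replay from $(Y_v,W_v)$ in which every guess is correct reproduces the actual lists, responses and outcomes. It makes $\Gamma_v$ guesses, where $\Gamma_v$ counts the roots and blank cards in the actual lists of the proper words with prefix $v$. This replay has probability $d^{-\Gamma_v}$. Outside the exceptional event, and under (i), the actual values therefore satisfy

$$\sum_{w\in\mathcal T_u^*,\ v\text{ a prefix of }w}Z_w\ \le\ I_v+\tau+\Gamma_v\ln d.$$

Each $w\in\mathcal T_u^*$ has exactly $k$ prefixes $v$ with $k<|v|\le2k$. Summing over $v$ and using Lemma 2, we find that, except with probability $2n^{-2}$, either (i) fails or

$$k\sum_{w\in\mathcal T_u^*}Z_w\le CkN_u+n^{1/4}+\sum_v(\tau+\Gamma_v\ln d). \tag{2.5}$$

This statement involves only the process and the cards actually drawn. Its probability does not depend on the construction used for $u$, so we may take a union bound over the $d^k$ words $u$.

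The lists of all proper words contain $O(d^{3k})=O(n^{3/8})$ roots. By (iv) they contain $O(k\eta n)$ blank cards, since each time occurs in at most one list of each length. Each root or blank is counted in at most $k$ of the $\Gamma_v$. Sum (2.5) over $u$, divide by $k$, and recall that $k\eta\ge1$. With high probability,

$$\sum_u\sum_{w\in\mathcal T_u^*}Z_w\le O(k\eta n).$$

These lists have at most $kn$ entries in all. Since $\lambda=\sqrt\eta$, the corresponding sum of the $S_w$ is at most $O(\sqrt\eta\,kn)$. For one of the $k-m$ lengths involved, therefore, the sum of $S_w$ over the proper words of that length is at most $O(\sqrt\eta\,n)=o(n)$.

Consider the lists of those words. By (ii) their entries are the times $m,\dots,n$, up to $o(n)$ exceptions. Let $E$ consist of their roots and of their entries with more than $D$ descendants within $r$ generations. Then

$$|E|\le o(n)+rn/D\le\alpha_0n.$$

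An entry that is not ordinary reaches $E$ in at most $r$ steps of $R$, so by (iii) there are at most $\gamma n$ such entries. Using (2.3) for the others, we obtain

$$\sum_{t=m}^n\Delta_t\le(\gamma+r\eta+\eta)n+\gamma n+o(n)\le3\gamma n.$$

This proves (2.1), and with it the theorem. ∎

## CHAPTER 3. PREDICTIONS FOR CONTINGENT SCHEDULES

By uniform approximation, (1.3) remains true when $g_t$ is multiplied by a continuous function of $X_t$. Take this function to be $Q(X_t;a,b)$ and apply the strong law for bounded martingale differences to the outcomes. For every pattern search model and regular schedule, almost surely,

$$\frac1n\sum_{t=m}^n g_t\big[\mathbf 1(A_{t+1}=a,\,O_{t+1}=b)-q(X_t;a)Q(X_t;a,b)\big]\to0. \tag{3.1}$$

### Simple Contingent Schedules

Let $Q$ be a constant positive matrix. Induction on $m$ in (3.1) shows that the block $(a_1,b_1),\dots,(a_m,b_m)$ of responses and outcomes almost surely has limiting frequency

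$$\prod_{i=1}^m q(a_i)\,Q(a_i,b_i). \tag{3.2}$$

In particular, each individual subject satisfies (1.1) whenever $0<\pi_1,\pi_2<1$.

### $0<\delta<1$: Non-Contingent Success

Here $q=(\tfrac12,\tfrac12)$. By (3.2) the response sequence and the outcome sequence are both almost surely normal, however close $\delta$ is to 0 or 1.

The proportion of response alternations after $m$ consecutive successes tends to $\tfrac12$ for every $m$. Independence of $m$ is the property by which Yellott distinguished the N element model from the linear model. The N element value is $(N-1)/2N$, so pattern search agrees with the limit $N\to\infty$.

### $\delta=1$: Double Reward

Suppose that the schedule is changed to $\delta=1$ at a time $t\ge1$. Take $J=0$ and the most recent candidate. Then $O_{t+1}=O_{R(t)+1}$, so $L_{t+1}=L_t+1$. Every candidate at time $t+1$ is the successor of a candidate at time $t$, and hence $R(t+1)=R(t)+1$. By induction the subject repeats the block $O_{R(t)+1}\cdots O_t$ forever.

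Now suppose that the earlier training uses a constant positive matrix $Q$. Let $c_t$ be the word formed by the next $m$ responses that the subject would make if the change came at time $t$. If training continues instead, the conditional probability that the next $m$ trials are $(a_1,a_1),\dots,(a_m,a_m)$ is

$$\mathbf 1(c_t=a_1\cdots a_m)\prod_iQ(a_i,a_i).$$

Apply the martingale strong law in each residue class modulo $m$, and compare with (3.2). The times with $c_t=a_1\cdots a_m$ almost surely have frequency $\prod_i q(a_i)$.

Consequently, if the change is made at an independent uniform time in $\{1,\dots,n\}$, the first $m$ double reward responses converge in law, as $n\to\infty$, to independent draws from $q$. Every subject is periodic, but in this limit the group has a constant response probability and a constant alternation rate over any fixed number of trials. It also follows that the periods tend to infinity in probability.

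### A Source Diluted by the Subject's Own Output

Let a source have strictly positive, continuous conditional probabilities $\mu(x;b)$. On each trial, with probability $\rho>0$, draw the outcome from $\mu(X_t;\cdot)$, where $X_t$ is the actual mixed history. Otherwise use the subject's prediction as the outcome. Then

$$Q(x;a,b)=(1-\rho)\mathbf 1(a=b)+\rho\,\mu(x;b),\qquad q=\mu.$$

Sum (3.1) over $a$, and let $g$ run through the indicators of outcome words. Almost surely, every weak limit point of the empirical law of $X_t$ is a stationary law with conditional probabilities $\mu$.

When there is only one such law, as for a Markov source of any finite order, every word has the same limiting frequency as in the undiluted source. In this sense the longest-match predictor does not collapse for any fixed positive share of real data.

### Conclusions and Discussion

Under every regular schedule, pattern search alone produces the matching law. The subject needs no learning rate and no randomness. Long-run matching, even across the whole interior of the family of simple contingent schedules, therefore cannot separate this account from conditioning models.

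The result settles Yellott's problem only at the large $N$ end. His subjects alternated on about .32 of the trials following successes, which corresponds to $N$ near 3, and their patterns were short. Our model has unbounded memory, and the theorem concerns long-run averages with no usable rate. We do not claim that it fits an experiment of a few hundred trials. Schedules with zero outcome probabilities, and schedules that depend directly on earlier responses, also lie outside the theorem.

## APPENDIX A

We prove Lemma 1. Let $\nu(w)$ be the number of visits to $w$ at times $0,\dots,2n$. Let $w_t$ be the word of length $\max(L_t-J,0)$ visited at $t$. It is also visited at $R(t)$.

Fix $s$, and consider the times $t\le2n$ with $R(t)=s$ and $\nu(w_t)<B_0$. Their words $w_t$ are all visited at $s$, so the shortest is a suffix of the others and is visited at all these times. There are thus fewer than $B_0$ of them. It suffices to choose $B_0$ so that, with high probability,

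$$\#\{1\le t\le2n:\nu(w_t)\ge B_0\}\le\alpha n. \tag{a.1}$$

A given word equals $w_t$ for at most $d^{J+2}$ times $t$. Indeed, the word of length $L_t+1$ visited at $t$ is visited for the first time, and it consists of $w_t$ preceded by at most $J+1$ letters.

Let $B\le2n+1$ be a power of 2. Put $T=\lceil\sqrt B\rceil$ and $j=\lceil\varepsilon^{-1}\ln4B\rceil$. Consider the class of words with $B\le\nu(w)<2B$.

Since $\sum_b\nu(bw)\le\nu(w)$, a word in the class has at most one one-letter left extension in the class. The class therefore splits into maximal chains $w,\ bw,\ b'bw,\dots$. If one word in the class is a suffix of another, the intermediate words are in the class, so the two lie in the same chain. The shortest words of different chains are thus visited at disjoint times, and there are at most $3n/B$ chains.

It follows that $w_t$ is among the first $T$ words of a chain for at most $3d^{J+2}nT/B$ times $t$. For any other $t\le2n$ with $w_t$ in the class, the following event occurs:

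> $E_t$: $L_t\ge T$, and the word of length $L_t-T$ visited at $t$ has fewer than $2B$ earlier visits.

This event is determined by the history through $t$.

Since $L_{t+1}\le L_t+1$, the sequence $\beta_t=t-L_t$ is nondecreasing. Let $G_t$ be the event $\beta_{t+j}-\beta_t>T$. Telescoping gives

$$\sum_{t=1}^{2n}\mathbf 1(G_t)\le j(2n+j)/T.$$

If $E_t$ occurs and $G_t$ does not, then $L_{t+j}\ge L_t-T+j$. One of the earlier visits counted in $E_t$ must then be followed by the same $j$ outcomes as $t$. By (2.2) this has conditional probability at most $2B(1-\varepsilon)^j\le\frac12$. So on $E_t$ the conditional probability of $G_t$ is at least $\frac12$.

Within each residue class of $t$ modulo $j$, the variables

$$\mathbf 1(E_t)\big[P(G_t\mid\text{history through }t)-\mathbf 1(G_t)\big]$$

are martingale differences bounded by 1. Their sum over $1\le t\le2n$ therefore has second moment at most $2nj$. Except with probability $2jn^{-1/3}$,

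$$\sum_{t=1}^{2n}\mathbf 1(E_t)\le 2j(2n+j)/T+2n^{2/3}.$$

Now sum over the $O(\ln n)$ values $B\ge B_0$, where $B_0$ is a power of 2. With high probability the left side of (a.1) is at most

$$O\big(nB_0^{-1/2}\ln B_0\big)+O(n^{2/3}\ln n),$$

with constants independent of $B_0$. A large $B_0$ gives (a.1). ∎

## APPENDIX B

We prove Lemma 2. Fix $u$ and use its deck construction.

For finite-valued random variables write $h(X\mid U)=-\ln P(X\mid U)$, evaluated at the realized values. If $\kappa\ge0$ and $\sum_x\kappa(x\mid y)\le1$ for every $y$, then $E[\kappa(X\mid U)/P(X\mid U)]\le1$. Markov's inequality gives the standard coding bound: except with probability $e^{-\tau}$,

$$h(X\mid U)\le-\ln\kappa(X\mid U)+\tau. \tag{b.1}$$

For a word $v$ with prefix $u$ and length at most $2k$, put $e_v=h(Y_v\mid W_v)\ge0$. If $v$ is not proper, then $W_v$ is empty and $I_v=0$. We show that information at the children of $v$ forces $e$ to increase.

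Fix $v\in\mathcal T_u$ with $|v|<2k$. The sign $\lesssim$ will denote an inequality that holds up to an additive $O(N_v+k\tau)$, outside an event of probability $O(e^{-\tau})$. The constants are uniform in $u$ and $v$. Sums over $i$ run from 1 to $N_v$.

Let $\Lambda_i$ be the $i$th label in $Y_v$, and let $b_i$ be the outcome following that occurrence. Put

$$V=(\Lambda_1,b_1,\dots,\Lambda_{N_v},b_{N_v}),\qquad W=(W_{vb})_{b\in\mathcal A}.$$

The lists $Y_v$ and $Y_{vb}$ are functions of $V$. The components of $W$ are independent, and $W$ is the part of $W_v$ that excludes the deck of $v$.

We compare two kinds of forecast of $\Lambda_i$.

- Let $p_i$ be the probability that $V$ continues with the label $\Lambda_i$, given $W$ and given that $V$ begins with its actual first $i-1$ pairs.
- For each letter $b$, take the probability that $Y_{vb}$ continues with $\Lambda_i$, given $W_{vb}$ and given that $Y_{vb}$ begins with the labels $\Lambda_j$ for which $j<i$ and $b_j=b$. Let $p_i^b$ be the average of this probability and $1/M$. It is defined whether or not $b_i=b$.

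Probabilities conditional on null events are set to zero. Put $x_i^b=\ln(p_i/p_i^b)$, so that $x_i^b\le\ln2M=O(k)$. The chain rule, with nonnegative terms dropped, gives

$$h(V\mid W)\ge-\sum_i\ln p_i,\qquad \sum_be_{vb}\ge-\sum_i\ln p_i^{b_i}-N_v\ln2. \tag{b.2}$$

In the other direction, suppose that $s_i$ is the mass assigned to $\Lambda_i$ by a subprobability depending only on $U$ and the first $i-1$ pairs of $V$. Then $\kappa=(n+1)^{-1}\prod_i(s_i/d)$ is admissible in (b.1), so

$$h(V\mid U)\lesssim-\sum_i\ln s_i. \tag{b.3}$$

We draw four consequences.

*First,* $e_v\le h(V\mid W_v)$. Apply (b.3) with $U=W_v$ and $s_i=p_i$, and use the second part of (b.2). This gives

$$\sum_ix_i^{b_i}\lesssim\sum_be_{vb}-e_v. \tag{b.4}$$

*Second,* fix $b$ and let $W'=(W_{vc})_{c\ne b}$. By Bayes' rule and independence,

$$h(V\mid W_{vb})-h(V\mid W)=h(W')-h(W'\mid V,W_{vb}).$$

Bound the last term by (b.1), with $\kappa=\prod_{c\ne b}P(W_{vc}\mid Y_{vc})$. The right side is then at least $\sum_{c\ne b}I_{vc}-\tau$. On the left use (b.3) with $s_i=p_i^b$, together with (b.2). We obtain

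$$\sum_{c\ne b}I_{vc}\lesssim\sum_ix_i^b\le\sum_i(x_i^b)^+. \tag{b.5}$$

*Third,* apply (b.3) with $U=W$ and $s_i=(p_i+p_i^b)/2$, and compare with (b.2). The negative parts satisfy

$$\sum_i(x_i^b)^-\le\sum_i\ln(1+p_i^b/p_i)\lesssim0. \tag{b.6}$$

*Fourth,* each label is fixed before the card that sends it to a child is drawn. Let $\mathcal G_{i-1}$ be generated by the auxiliary randomness, all decks other than that of $v$, and the first $i-1$ cards of the deck of $v$. These determine $W$ and the process up to the $i$th visit to $v$, or the whole process if there is no such visit.

Define $y_i=(x_i^b)^+/\ln2M$ for $i\le N_v$, and $y_i=0$ otherwise. Then $y_i\in[0,1]$ is $\mathcal G_{i-1}$-measurable. Let $\chi_i$ indicate that the $i$th card of the deck of $v$ is the constant table $b$. It is independent of $\mathcal G_{i-1}$ and has mean at least $\varepsilon$. Since $1-e^{-y}\ge y/2$ on $[0,1]$,

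$$E(e^{-\chi_iy_i}\mid\mathcal G_{i-1})\le e^{-\varepsilon y_i/2}.$$

Hence $E\exp\sum_{i\le n}(\varepsilon/2-\chi_i)y_i\le1$. For $i\le N_v$, the event $\chi_i=1$ forces $b_i=b$. Markov's inequality now gives

$$\frac\varepsilon2\sum_i(x_i^b)^+\lesssim\sum_i\mathbf 1(b_i=b)\,(x_i^b)^+. \tag{b.7}$$

Combine (b.5), (b.7) and (b.6), sum over $b$, and apply (b.4). The result is

$$\frac{\varepsilon(d-1)}2\sum_cI_{vc}\ \lesssim\ \sum_be_{vb}-e_v. \tag{b.8}$$

Sum (b.8) over the $v\in\mathcal T_u$ with $|v|<2k$. There are at most $d^k$ of them, and their lists have at most $kN_u$ entries in all. The accumulated error is therefore $O(kN_u+k\tau d^k)$.

The right sides telescope to $\sum_we_w-e_u$, where $w$ runs over the children that are not proper or have length $2k$. There are at most $d^k$ such words, and their lists partition $Y_u$. Applying (b.1) with $\kappa=(n+1)^{-1}M^{-N_w}$ gives $e_w\le N_w\ln M+2\tau$. Thus, except with probability $O(d^ke^{-\tau})\le n^{-2}$,

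$$\sum_{v\in\mathcal T_u,\ k<|v|\le2k}I_v\le O(kN_u+k\tau d^k).$$

Since $d^k\le n^{1/8}$, this proves Lemma 2. ∎
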